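\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Poisson}{\operatorname{Poisson}}

\title{A Simple Analysis of Online Distributed Sensor Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensor network with a limited power budget has to learn which of its sensors are worth querying, and has to do so with little communication. Golovin, Faulkner and Krause showed that for monotone submodular utilities their \emph{Distributed Online Greedy} algorithm (DOG) selects $k$ of $n$ sensors with average $(1-1/e)$-regret $O(k\sqrt{n\log n/T})$, using $O(k)$ messages per round in expectation. In this paper, we give a short proof of this theorem from first principles. It rests on a one-line inequality: on every run of the algorithm, the relative growth of the total weight is bounded by a fixed multiple of the payoff just collected. This removes the second-order expansion and the variance estimate from the bandit analysis. The same proof saves a factor of $\sqrt{k}$ after retuning, and the same inequality gives a shorter and sharper analysis of the star network model.
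\end{abstract}

\section{Introduction}

In monitoring tasks such as detecting contamination in a water network, only a few sensors can report at a time. The value of their reports is not known beforehand, and the network may be too large to manage centrally. Golovin, Faulkner and Krause~\cite{gfk} addressed these difficulties together with the DOG algorithm. Their main theorem \cite[Theorem~3]{gfk} says that DOG approaches a $1-1/e$ fraction of the utility of the best fixed set of $k$ sensors, at a constant expected number of broadcasts per selected sensor.

Their proof shows that DOG simulates a centralized algorithm, and then imports two theorems: the regret bound for the bandit algorithm EXP3~\cite{auer}, and the reduction of Streeter and Golovin from submodular maximization to $k$ bandit problems~\cite{sg}. In this paper, we prove the theorem directly, for the same algorithm, and import neither result.

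\paragraph{A bandit analysis without a variance term.}
The usual analysis of EXP3 bounds the exponential update by a quadratic. This leaves an error term involving squared importance-weighted payoffs, which has to be estimated separately. We observe that the error term is unnecessary. Only one weight changes at a time, and the probability that EXP3 reserves for exploring that sensor already pays for the curvature of the exponential. Thus the logarithm of the total weight is bounded in terms of the collected payoff \emph{on every run}. The expected logarithm of a single weight, on the other hand, measures what that sensor could have contributed. Since no weight exceeds the total, we arrive at the recursion of the offline greedy algorithm.

\paragraph{Communication models.}
The main theorem concerns the \emph{broadcast} model, in which one message reaches every sensor. Its complete proof consists of the calculations \eqref{eq:key} and \eqref{eq:poisson} and Appendix~\ref{app:broadcast}. In the \emph{star network} model sensors talk only to a server, and so work with outdated values of the total weight. Our inequality also limits how fast these values become outdated, as we show in Sec.~\ref{sec:star}.

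\paragraph{Our main contributions.}
\begin{itemize}\itemsep0pt
\item A self-contained proof of the regret and message bounds for DOG, with no second-order terms.
\item A total regret bound of $2\sqrt{kTn\ln n}$, from the same proof with a larger exploration rate.
\item A short proof that lazy renormalization in the star network causes at most one extra activation per round in expectation, in place of $e-1$, together with a tail bound.
\end{itemize}

\section{The Sensor Selection Problem}

Let $V$ be a set of $n\ge2$ sensors and let $1\le k\le n$. For a set function $f$ write $f(v\mid S)=f(S\cup\{v\})-f(S)$. We call $f$ \emph{monotone} if these marginal values are nonnegative, and \emph{submodular} if $f(v\mid S)\ge f(v\mid S')$ whenever $S\subseteq S'$ and $v\notin S'$. For such $f$ and any sets $S,S^*$, adding the elements of $S^*$ to $S$ one at a time gives
\begin{equation}\label{eq:submod}
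f(S^*)-f(S)\ \le\ f(S\cup S^*)-f(S)\ \le\ \sum_{v\in S^*}f(v\mid S).
\end{equation}

In the online problem there is an arbitrary unknown sequence $f_1,\dots,f_T:2^V\to[0,1]$ of monotone submodular functions. In round $t$ the network makes $k$ selections, which form a set $S_t$. A selected sensor learns only its marginal value with respect to the earlier selections of that round. The benchmark and the \emph{$(1-1/e)$-regret} are
\[
\OPT=\max_{|S|\le k}\sum_{t=1}^Tf_t(S),\qquad
R_T=\Bigl(1-\frac1e\Bigr)\OPT-\E\sum_{t=1}^Tf_t(S_t).
\]

\section{Centralized Selection of a Single Sensor}

We begin with one step of EXP3~\cite{auer}. Fix an exploration rate $\gamma\in(0,1]$ and let $\eta=\gamma/n$.\footnote{The input line of the DOG pseudocode in~\cite{gfk} prints the default as $\gamma=\eta$. The guarantee of~\cite{auer} on which their theorem rests is for $\eta=\gamma/n$, which is also the value in their Lemma~1. We use that value throughout.} Each sensor has a weight $w_v$, initially $1$, and $Z=\sum_vw_v$. Sensor $v$ is selected with probability
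\begin{equation}\label{eq:p}
p_v=(1-\gamma)\frac{w_v}{Z}+\eta .
\end{equation}
The selected sensor receives a payoff $\pi\in[0,1]$ and multiplies its weight by $e^x$, where $x=\eta\pi/p_v\ge0$. No other weight changes. Let $Z'$ be the new total weight. Then
\begin{equation}\label{eq:key}
(1-\gamma)\frac{Z'-Z}{Z}\ =\ (p_v-\eta)(e^x-1)\ \le\ p_v(1-x)(e^x-1)\ \le\ p_vx\ =\ \eta\pi .
\end{equation}
The first inequality holds because $p_vx=\eta\pi\le\eta$, and the second because $(1-x)e^x\le1$. As $\ln(Z'/Z)\le(Z'-Z)/Z$ and the total weight starts at $n$, summing over the updates proves the following.

\begin{lemma}\label{lem:key}
After any sequence of selections, with any payoffs $\pi_1,\dots,\pi_T\in[0,1]$, the total weight satisfies
\[
(1-\gamma)\ln\frac Zn\ \le\ \eta\sum_{t=1}^T\pi_t .
\]
\end{lemma}

\section{Distributed Online Sensor Selection}

As in~\cite{gfk}, the sensors have synchronized clocks and ordered identifiers, can broadcast, and can evaluate their own marginal values.

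\subsection{Distributed Selection of a Single Sensor}

The following protocol samples from a distribution $p$ when each sensor $v$ knows only $p_v$. It has a parameter $\alpha>0$.

\begin{center}
\fbox{\parbox{0.9\linewidth}{
\textbf{Poisson Multinomial Sampling (PMS), from~\cite{gfk}:}\\
1. Independently, each sensor $v$ draws $X_v\sim\Poisson(\alpha p_v)$, and broadcasts it if it is positive.\\
2. If nobody broadcasts, step 1 is repeated with fresh randomness.\\
3. The broadcaster with the least identifier picks $v$ with probability $X_v/\sum_uX_u$ and announces it.
}}
\end{center}

Consider one attempt at step 1, and let $N=\sum_vX_v$. For nonnegative integers $m_v$ with sum $m$,
\begin{equation}\label{eq:poisson}
\Pr[X_v=m_v\text{ for all }v]\ =\ \frac{e^{-\alpha}\alpha^m}{m!}\ \cdot\ m!\prod_v\frac{p_v^{m_v}}{m_v!}.
\end{equation}
This is the classical fact that $N\sim\Poisson(\alpha)$ and that, given $N=m$, the $X_v$ tally $m$ independent draws from $p$. Step 3 picks one of these draws uniformly, so its result has law $p$ for every $m\ge1$. Failed attempts are silent. The successful attempt has at most $N$ broadcasters, and $\E[N\mid N\ge1]=\alpha/(1-e^{-\alpha})$. Counting the announcement as well, we have shown:

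\begin{prop}\label{prop:pms}
PMS selects each sensor $v$ with probability $p_v$, using at most $1+\alpha/(1-e^{-\alpha})$ broadcasts in expectation.
\end{prop}

\subsection{The Distributed Online Greedy Algorithm}

DOG divides each round into $k$ stages, each with its own weights. For stage $i$, sensor $v$ stores a weight $w_{v,i}$, initially $1$, and a copy of $Z_i=\sum_uw_{u,i}$, initially $n$.

\begin{center}
\fbox{\parbox{0.9\linewidth}{
\textbf{Round $t$ of DOG, from~\cite{gfk}:}\\
Start with $S_{t,0}=\emptyset$. For $i=1,\dots,k$:\\
\hspace*{1.5em}Select $v$ by PMS, with $p$ given by \eqref{eq:p} for the weights of stage $i$.\\
\hspace*{1.5em}Put $S_{t,i}=S_{t,i-1}\cup\{v\}$ and $\pi=f_t(v\mid S_{t,i-1})$.\\
\hspace*{1.5em}Sensor $v$ multiplies $w_{v,i}$ by $\exp(\eta\pi/p_v)$ and broadcasts the increase.\\
\hspace*{1.5em}Every sensor adds the increase to its copy of $Z_i$.\\
Output $S_t=S_{t,k}$.
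}}
\end{center}

Comparing the weights of the optimal sensors with the bound of Lemma~\ref{lem:key} yields the main theorem of~\cite{gfk}, with explicit constants. The proof is in Appendix~\ref{app:broadcast}.

\begin{theorem}\label{thm:dog}
DOG broadcasts at most $k\bigl(2+\alpha/(1-e^{-\alpha})\bigr)$ messages per round in expectation, and
\begin{equation}\label{eq:regret}
R_T\ \le\ \gamma\,\OPT+\frac{kn\ln n}{\gamma}.
\end{equation}
If $\gamma=\min\{1,\sqrt{(n\ln n)/g}\}$ for a positive $g\ge\OPT/k$, then $R_T\le2k\sqrt{gn\ln n}$. In particular, with $g=T$ and $\alpha=1$,
\[
\frac1T\,\E\sum_{t=1}^Tf_t(S_t)\ \ge\ \frac{1-1/e}{T}\max_{|S|\le k}\sum_{t=1}^Tf_t(S)-2k\sqrt{\frac{n\ln n}{T}},
\]
and each round uses fewer than $3.6\,k$ messages in expectation.
\end{theorem}

\paragraph{Remark.}
In~\cite{gfk}, $g$ is a guess for the largest total reward of a single sensor. Every upper bound on that reward is at least $\OPT/k$, by \eqref{eq:submod} with $S=\emptyset$, so this tuning is covered. Since $\OPT\le T$, we may also always take $g=T/k$, which gives $R_T\le2\sqrt{kTn\ln n}$.

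\paragraph{Remark.}
As in~\cite{gfk}, two stages may select the same sensor. If $k$ distinct sensors are required, complete $S_t$, which every sensor knows, from a fixed list of $k$ sensors and leave the weights alone. This costs at most $k$ messages and, by monotonicity, loses no utility.

\section{The Star Network Model}\label{sec:star}

Now suppose that every message passes between a sensor and a server, which evaluates the payoffs. Nothing in this section is needed for Theorem~\ref{thm:dog}.

\subsection{Lazy Renormalization}

We recall the Distributed EXP3 algorithm of~\cite{gfk} for a single stage. The server stores $Z$. Sensor $v$ stores $w_v$ and the last value $Z_v\le Z$ that it was told, initially $n$. It therefore overestimates $p_v$ by
\[
q_v=(1-\gamma)\frac{w_v}{Z_v}+\eta\ \ge\ p_v .
\]
In each round, $v$ draws $r_v$ uniformly from $[0,1]$. If $r_v\ge1-\alpha q_v$, it \emph{activates} and sends $(r_v,w_v)$ to the server. Let $X_v$ be the $r_v$-quantile of $\Poisson(\alpha p_v)$. A silent sensor has $r_v<1-\alpha p_v\le e^{-\alpha p_v}$ and hence $X_v=0$, so the server knows every $X_v$. If some $X_v$ is positive, the server selects a sensor as in PMS and updates its weight. In either case it returns the current $w_v$ and $Z$ to each active sensor $v$.

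A round thus reproduces one attempt of PMS, at a cost of two messages per activation. Each sensor is brought up to date with probability at least $\min\{1,\alpha\eta\}$, while by \eqref{eq:key} the overestimates $q_v-p_v$ grow by at most $\eta$ in total. Balancing these two effects gives the following sharper form of \cite[Theorem~4]{gfk}, where the bound on the mean is $\alpha+e-1$.

\begin{theorem}\label{thm:star}
For arbitrary payoffs in $[0,1]$, the number $A$ of activations in any given round of Distributed EXP3 satisfies $\E(1+s)^A\le e^{(\alpha+1)s}$ for all $s\ge0$. Consequently $\E A\le\alpha+1$ and $\Pr[A\ge m]\le e^{\alpha+1}2^{-m}$, so $A=O(\alpha+\log n)$ with high probability.
\end{theorem}

\subsection{LazyDOG}

The lazyDOG algorithm of~\cite{gfk} uses this scheme with $\alpha=\ln n$ in each of the $k$ stages. Whenever an attempt selects nothing, the server sends $n$ restart messages and the attempt is repeated.

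\begin{cor}\label{cor:lazy}
LazyDOG satisfies the regret bounds of Theorem~\ref{thm:dog}. Each round has at most $k\ln n+O(k)$ activations in expectation and $O(k\log n)$ with high probability. It uses two messages per activation, and at most $2k$ restart messages in expectation.
\end{cor}

Both results are proved in Appendix~\ref{app:star}.

\section{Related Work}

\paragraph{Sensor selection.}
All algorithms in this paper, including the quantile coupling of Sec.~\ref{sec:star}, are those of Golovin, Faulkner and Krause~\cite{gfk}. They obtain the law and the cost of PMS by splitting sensors and passing to a limit, where we use \eqref{eq:poisson}. For the star network they integrate a tail bound on the ratio $q_v/p_v$ and then apply a Chernoff bound. We track the difference $q_v-p_v$ instead, using the generating function recursion familiar from immigration--death processes. This also accounts for the fact that activations are independent only conditionally on the past.

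\paragraph{Multiarmed bandits.}
Auer et al.~\cite{auer} analyze EXP3 with the inequality $e^x\le1+x+(e-2)x^2$ for $x\le1$. They bound the quadratic term by the sum of all $n$ payoff estimates, and compare that sum with the best arm. This argument remains in use for the reward-based algorithm; see, e.g., \cite[Appendix~A.6.6]{guan}. Textbooks~\cite{bcb,hazan} treat a loss-based variant, again through a quadratic bound and a second moment. Inequality \eqref{eq:key} replaces all of these steps, and we are not aware of an earlier use of it.

Several related ideas are known. Audibert and Bubeck~\cite{ab} give refined bounds for a family of forecasters that includes EXP3, and also exploit the fact that only one coordinate changes per round; we claim no new regret bound for $k=1$. Neu~\cite{neu} and Zimmert and Marinov~\cite{zm} offset second-order effects by biasing the estimates. Zhang et al.~\cite{zhang} apply $e^{-x}\le1/(1+x)$ to the loss-based update, where a damped quadratic term remains.

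\paragraph{Submodular optimization.}
Inequality \eqref{eq:submod} and the geometric recursion that ends our proof are due to Nemhauser, Wolsey and Fisher~\cite{nwf}. Assigning one bandit algorithm to each greedy step is due to Streeter and Golovin~\cite{sg} and, for ranking, to Radlinski, Kleinberg and Joachims~\cite{rkj}. Harvey, Liaw and Soma~\cite{hls} showed how regret bounds that scale with the reward improve online submodular maximization under full information, and our factor $\sqrt k$ has the same origin. Recently, Nikolaou and Terzi~\cite{nt} obtained regret $O(k\sqrt{nT\log(n/k)})$ with a different, centralized algorithm that observes only $f_t(S_t)$. Their analysis of this harder feedback model uses a non-oblivious potential, a gradient estimator and a second-moment bound.

\section{Conclusions}

We gave a direct proof of the regret and communication guarantees of DOG. Its one new ingredient is the deterministic bound \eqref{eq:key} on the growth of the total weight. In the broadcast model, this bound reduces the online analysis to the offline greedy recursion. In the star network model, it controls the cost of letting sensors work with outdated information.

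\appendix

\section{Results in the Broadcast Model}\label{app:broadcast}

\begin{proof}[Proof of Theorem~\ref{thm:dog}]
Each stage uses one run of PMS and one more broadcast, so Proposition~\ref{prop:pms} gives the message bound.

Let $S^*$ attain $\OPT$, with $|S^*|=k$ by monotonicity, and put $F_i=\E\sum_tf_t(S_{t,i})$. Fix a stage $i$. Given everything that precedes this stage in round $t$, Proposition~\ref{prop:pms} shows that $\ln w_{v,i}$ increases by $\eta f_t(v\mid S_{t,i-1})/p_v$ with probability $p_v$, and is otherwise unchanged. Hence, by \eqref{eq:submod}, the weights after round $T$ satisfy
\[
\eta\,(\OPT-F_{i-1})\ \le\ \sum_{v\in S^*}\E\sum_t\eta f_t(v\mid S_{t,i-1})\ =\ \sum_{v\in S^*}\E\ln w_{v,i}\ \le\ k\,\E\ln Z_i .
\]
The payoffs collected in stage $i$ have expected sum $F_i-F_{i-1}$. Writing $B=\OPT-(k\ln n)/\eta$ and applying Lemma~\ref{lem:key}, we get
\[
\frac{1-\gamma}{k}\,(B-F_{i-1})\ \le\ \frac{1-\gamma}{\eta}\,\E\ln\frac{Z_i}{n}\ \le\ F_i-F_{i-1}.
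\]
That is, $B-F_i\le\bigl(1-\frac{1-\gamma}{k}\bigr)(B-F_{i-1})$. The factor is nonnegative and $B-F_0\le\OPT$, so
\[
B-F_k\ \le\ \Bigl(1-\frac{1-\gamma}{k}\Bigr)^k\OPT\ \le\ e^{\gamma-1}\,\OPT\ \le\ \Bigl(\frac1e+\gamma\Bigr)\OPT,
\]
where the last step holds because the exponential has slope at most $1$ on $[-1,0]$. Since $\eta=\gamma/n$, this is \eqref{eq:regret}.

Finally, let $\OPT\le kg$. If $g\ge n\ln n$, the stated choice of $\gamma$ makes both terms of \eqref{eq:regret} at most $k\sqrt{gn\ln n}$. Otherwise $R_T\le\OPT\le kg\le k\sqrt{gn\ln n}$.
\end{proof}

\section{Results in the Star Network Model}\label{app:star}

\begin{proof}[Proof of Theorem~\ref{thm:star}]
Let $d_v=\alpha(q_v-p_v)\ge0$, and let $G_t(s)=\E\prod_v(1+sd_v)$, evaluated at the start of round $t$. We claim that $G_t(s)\le e^s$ for all $s\ge0$. Put $\varepsilon=\alpha\eta$. If $\varepsilon\ge1$, every sensor activates in every round, all $d_v$ vanish, and the claim is clear. So let $\varepsilon<1$.

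Let $I_v$ indicate that $v$ is silent in round $t$, and let primes denote values after that round. An active sensor has $d'_v=0$. A silent sensor keeps $w_v$ and $q_v$, and by \eqref{eq:key}
\[
p_v-p'_v=\frac{w_v}{Z'}\,(1-\gamma)\frac{Z'-Z}{Z}\ \le\ \eta\,\frac{w_v}{Z}.
\]
In both cases
\begin{equation}\label{eq:stale}
d'_v\ \le\ I_vd_v+\varepsilon\,w_v/Z .
\end{equation}
Since $1+a+b\le(1+a)e^b$ for $a,b\ge0$, it follows that $\prod_v(1+sd'_v)\le e^{\varepsilon s}\prod_v(1+sI_vd_v)$. Given the past, the $I_v$ are independent, and their means are at most $1-\varepsilon$ because $q_v\ge\eta$. Therefore
\[
G_{t+1}(s)\ \le\ e^{\varepsilon s}\,G_t\bigl((1-\varepsilon)s\bigr),
\]
and the claim follows by induction from $G_1=1$.

Given the past, the sensors activate independently with probabilities at most $\alpha q_v=d_v+\alpha p_v$. Thus
\begin{equation}\label{eq:pgf}
\E(1+s)^A\ \le\ \E\prod_v(1+sd_v+s\alpha p_v)\ \le\ e^{\alpha s}G_t(s)\ \le\ e^{(\alpha+1)s}.
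\end{equation}
Both ends equal $1$ at $s=0$, and comparing their derivatives there gives $\E A\le\alpha+1$. Markov's inequality with $s=1$ gives the tail bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lazy}]
Each attempt reproduces an attempt of PMS, so lazyDOG and DOG select sensors with the same law and have the same regret.

Fix a stage. A failed attempt changes no weight, and only resets $d_v$ to $0$ for the sensors that activated. So \eqref{eq:stale} still holds for a whole round, with $I_v$ indicating silence in its first attempt, and again $G_t(s)\le e^s$. The activation probabilities in later attempts are no larger than in the first. Hence, for each $j$, the number of activations in attempt $j$ obeys \eqref{eq:pgf}, where it counts as $0$ if there is no such attempt.

Whatever the past, an attempt fails with probability $e^{-\alpha}=1/n$. Given the state at the start of the round, the expected number of activations in the stage is therefore at most $n/(n-1)$ times that of the first attempt. Unconditionally it is at most $(\ln n+1)\,n/(n-1)=\ln n+O(1)$. The expected number of restart messages is $n/(n-1)\le2$.

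For any fixed integer $c\ge2$, the stage needs more than $c$ attempts with probability $n^{-c}$. Each of the first $c$ attempts has $O(\log n)$ activations except with probability $n^{-c}$. Summing the expectations and taking a union bound over the $k\le n$ stages completes the proof.
\end{proof}

\end{document}
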